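# Robust Online Learning under a Movement Budget: Beyond Slowed-Down Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods can follow the drifting optimizers of an online convex problem from noisy first-order feedback, but their iterates travel much farther than the optimizers do. We ask how much of this extra motion is unavoidable. Let $V$ bound the path length of the optimizers, and let the learner travel $KV$ in expectation. In every fixed dimension $D\ge2$, in every norm and for every $K\ge D+1$, we show that the minimax dynamic regret against an adaptive environment is $\sqrt{TV}+T^{2/3}V^{1/3}/K$ up to logarithmic factors. Slowing down gradient descent gives only $\sqrt{TV}+T/K$. In particular, the travel needed for optimal regret is about $T^{1/6}V^{5/6}$ rather than $\sqrt{TV}$. The upper bound covers time-varying constraints and allows no cancellation in either the regret or the constraint violation.

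## I. Introduction

In online resource allocation, a learner commits to an action $X_t$ and only afterwards receives information about the cost $f_t$ and the constraints $g_t$. Tampubolon and Boche [1] study this problem with a noisy cost gradient and with the constrained optimizer $x_t^*$ of each slot as benchmark. They measure violations by $h\text{-CFit}=\sum_t h(g_t(X_t))$, so that slack in one slot cannot hide a violation in another.

In their experiments they object to a competing method because its iterates oscillate, which causes switching costs. However, the usual way of being robust to noise also oscillates. With the step size that is optimal for tracking, a gradient method may travel a distance of order $\sqrt{TV}$ while its target travels $V$. This raises the question: *how far must a learner travel in order to follow a moving optimizer through gradient noise?*

**Our Contribution.** We determine the trade-off up to logarithmic factors in fixed dimension. For every $K>D$ we give a deterministic method with expected movement at most $KV$. For $K\ge D+1$, its expected dynamic regret and clipped constraint violation are
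$$\tilde{\mathcal O}\Big(\sqrt{TV}+\frac{T^{2/3}V^{1/3}}{K}\Big)$$
(Theorem 6). We prove a matching lower bound on every feasible set that is not contained in a line (Theorem 9). It holds without constraints, with unique minimizers and with i.i.d. Gaussian noise.

Thus a learner that moves only a constant factor more than the optimizer pays regret $\tilde\Theta(T^{2/3}V^{1/3})$. A learner that insists on regret $\mathcal O(\sqrt{TV})$ needs movement $\tilde\Theta(T^{1/6}V^{5/6})$.

**Relation to Prior Works.**

| References | Gradient | Dynamic regret | Movement |
|---|---|---|---|
| [1] | noisy | $\mathcal O(V\sqrt T)$, as stated there | not analyzed |
| [3] | noisy | $\mathcal O(\sqrt{TV})$ | $\mathcal O(\sqrt{TV})$ |
| [2], [3] with a smaller step | noisy | $\mathcal O(\sqrt{TV}+T/K)$ | $\mathcal O(KV)$ |
| This paper, fixed $D\ge2$ | noisy | $\tilde\Theta(\sqrt{TV}+T^{2/3}V^{1/3}/K)$ | $KV$ |

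Path-length bounds go back to Zinkevich [2]. Yang et al. [3] treat our benchmark under noisy gradients, with free movement. Smoothed online learning bounds the sum of regret and movement by $\mathcal O(\sqrt{TV})$ against arbitrary comparator paths [4], [5]. A conflict between regret and competitive ratio was shown in [6].

The closest question is that of Patel [7]. He shows that a movement budget below a small multiple of the path length forces linear regret, whereas $K\to\infty$ suffices for sublinear regret. Our improvement over $T/K$ exploits the fact that the benchmark is optimal in *each* slot. Low-regret cutting-plane methods [8] use the same property for a fixed target and exact feedback.

Our action is a smoothed version of Sellke's functional Steiner point of a work function [9]; see also [10], [11]. That theory concerns non-negative costs seen exactly before moving, and we adapt it to signed costs. We also use the fixed-share rule [12] and the classical exact penalty by distance. The $\sqrt{TV}$ part of the lower bound is a standard testing argument, as in [3], [13]. To our knowledge, the coupling of these tools and the construction behind the $T^{2/3}$ term are new.

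**Basic Notions and Notations.** We write $[s]_+=\max\{s,0\}$ and $[s]_-=\max\{-s,0\}$. The space $\mathbb R^D$ carries a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual unit ball $B$. By John's theorem we may choose coordinates with $\|x\|\le\|x\|_2\le\sqrt D\|x\|$, and then $\|p\|_2\le\|p\|_*$. The Euclidean projection onto $\mathcal X$ is $\Pi_{\mathcal X}$. Asymptotic notation treats the space and $\mathcal X$ as fixed, and a tilde hides powers of $\ln T$. All choices are made measurably.

## II. Problem Formulation

### A. Online Learning with Time-Varying Constraints

Let $T\ge3$. The feasible set $\mathcal X$ is compact and convex, contains $0$, and has diameter at most $1$. In slot $t$ the learner picks $X_t\in\mathcal X$. Nature, who sees the past and $X_t$, then picks $f_t$ and $g_t=(g_t^r)_r$.

**Assumption 1:** The functions $f_t$ and $g_t^r$ are convex and $1$-Lipschitz, and $\mathcal Q_t=\{x\in\mathcal X:g_t(x)\le0\}$ is non-empty.

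Nature also fixes $x_t^*\in\arg\min_{\mathcal Q_t}f_t$. The sets $\mathcal Q_t$ need not have a common point. We put $d_t(x)=\min_{u\in\mathcal Q_t}\|x-u\|$.

### B. Noisy First-Order Feedback

Let $\mathcal F_t$ contain everything up to and including nature's choices in slot $t$.

**Assumption 2:** After acting, the learner receives $g_t$ and $\hat v_t=\nabla f_t(X_t)+\xi_{t+1}$. Here $\nabla f_t(X_t)$ is an $\mathcal F_t$-measurable subgradient of dual norm at most $1$, and
$$\mathbb E[\xi_{t+1}\mid\mathcal F_t]=0,\qquad \mathbb E\|\xi_{t+1}\|_*^2\le1 .$$

### C. Applications

**Example 1 (Economic Dispatch):** Let $X_t$ list the outputs of $D$ generators whose cost coefficients are observed with error, as in [1]. Movement in the $\ell_1$-norm is then the total ramping.

**Example 2 (Closed Loop):** If demand responds to the previous allocation, the optimizer may have the form $x_t^*=\theta_t+A(X_{t-1})$ with a Lipschitz map $A$. Its path length then grows with the learner's own movement. A path-length regret bound is informative only if this movement is controlled too.

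### D. Performance Measure and Our Goal

Define
$$\mathbb V_T=1+\sum_{t<T}\|x^*_{t+1}-x^*_t\|,\qquad \mathrm{Mov}_T=\sum_{t<T}\|X_{t+1}-X_t\|,$$
$$\mathrm{Err}_T=\sum_{t\le T}\big(|f_t(X_t)-f_t(x_t^*)|+d_t(X_t)\big).$$
The last quantity dominates the dynamic regret $\mathrm{Reg}^{\rm d}_T=\sum_t(f_t(X_t)-f_t(x_t^*))$, and equals it when there are no constraints.

Fix $2\le V\le T$. A possibly randomized learner is *$K$-admissible* if $\mathbb E\,\mathrm{Mov}_T\le KV$ in every environment with $\mathbb V_T\le V$ almost surely. We seek $\mathfrak R(T,V,K)$, the infimum over $K$-admissible learners of the worst value of $\mathbb E\,\mathrm{Err}_T$ in these environments.

Choose $n_t\in\partial d_t(X_t)$ and set
$$p_t=\nabla f_t(X_t)+3n_t,\qquad \hat p_t=\hat v_t+3n_t,\qquad r_t=\langle p_t,X_t-x_t^*\rangle .$$
Then $\|p_t\|_*\le4$, $\mathbb E[\hat p_t\mid\mathcal F_t]=p_t$ and $\mathbb E\|\hat p_t\|_*^2\le25$.

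**Lemma 1 (From Gap to Error):** *In every slot, $r_t\ge|f_t(X_t)-f_t(x_t^*)|+d_t(X_t)\ge0$.*

*Proof:* Comparing $X_t$ with its nearest point in $\mathcal Q_t$ gives $f_t(X_t)-f_t(x_t^*)\ge-d_t(X_t)$. Hence the middle expression is at most $f_t(X_t)-f_t(x_t^*)+3d_t(X_t)$. By convexity and $d_t(x_t^*)=0$, this is at most $r_t$. ∎

## III. Algorithm Design

The method keeps three variables: an *action* $x$, a *scout* $y$ that runs gradient descent, and a *belief* $q$ about the optimizer's location. Only the action is played.

Copying the scout would cost too much movement. Since $r_t\ge0$, however, it suffices to bound the gaps after multiplying them by arbitrary factors of size at least one. These factors may depend on the unknown optimizer. This freedom gives a region around the scout inside which the action can stay still.

For $K>D$, put
$$\epsilon=\frac{K-D}{6KD},\qquad \rho=\Big(\frac VT\Big)^{1/3},\qquad \alpha=\frac{\ln(1+4/\rho)}{\epsilon},\qquad c=\frac{4\alpha}{K-D}.$$
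Let $\mathcal N\subset\mathcal X$ be a $\rho$-net with $|\mathcal N|\le(3/\rho)^D$, and put
$$L=\ln(T|\mathcal N|),\quad \gamma=\sqrt{\frac{DV}T},\quad \zeta=\rho\sqrt L,\quad H=\frac{75\big(\sqrt{DTV}+c\sqrt L\,\rho T\big)}{\epsilon V}.$$
Finally, take $\kappa>0$ so small that, with $\beta=\kappa/H$,
$$(\gamma/2+2c\zeta)\kappa\le c\rho,\qquad 2\alpha\beta(1+1/c)\le\epsilon. \tag{1}$$

Below, $\mathbb E_q$ averages over $U\sim q$. The operations Cut and Step are defined in the next two subsections.

> **Algorithm 1 (Reconciled Steiner Point).** Start with $x=y=0$ and $q$ uniform on $\mathcal N$. For $t=1,\dots,T$:
>
> 1. While some $v\in B$ satisfies
> $$\langle v,x-y\rangle-c\,\mathbb E_q[\langle v,x-U\rangle]_->4c\rho, \tag{2}$$
> perform Step$\big(-\kappa v,\ u\mapsto\kappa[\langle v,x-u\rangle]_-\big)$ and then Cut$(v)$.
> 2. Choose $w_t:\mathcal N\to[0,1]$ such that
> $$b_t:=x-y+c\,\mathbb E_q[w_t(U)(x-U)]\quad\text{satisfies}\quad\|b_t\|\le4c\rho. \tag{3}$$
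> 3. Play $X_t=x$ and form $\hat p_t$.
> 4. Perform Step$\big(\hat p_t,\ u\mapsto w_t(u)\langle\hat p_t,X_t-u\rangle\big)$.
> 5. Replace $q$ by $(1-1/T)q+1/(T|\mathcal N|)$.

The loop in line 1 is internal and uses no new feedback.

### A. Action Update: Smoothed Steiner Point

Let $\mu$ be the probability density proportional to $\phi(\|\theta\|_*)$, where
$$\phi(r)=\min\Big\{1,\ \frac\rho4\big(e^{\alpha(1-r)}-1\big)\Big\}\quad\text{for }r\le1,\qquad \phi(r)=0\quad\text{for }r>1 .$$
Let $v_j$ be the argument of the $j$-th call of Cut, and let $a_j$ be the action just before that call. Thus $a_1=0$. Define
$$z_j(u)=\langle v_j,a_j-u\rangle,\qquad \ell_j(u)=\beta\big(c[z_j(u)]_--z_j(u)\big).$$
With $u_0=0$ and $\Psi_0=0$, define
$$\Psi_j(\theta)=\min_{u_1,\dots,u_j\in\mathcal X}\Big\{\sum_{i\le j}\big(\|u_i-u_{i-1}\|+\ell_i(u_i)\big)-\langle\theta,u_j\rangle\Big\}.$$
This function is concave and Lipschitz. Wherever it is differentiable, $U_j(\theta):=-\nabla\Psi_j(\theta)$ is the endpoint of every minimizing path. The operation Cut$(v_j)$ replaces the action by
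$$a_{j+1}=\int U_j(\theta)\,\mu(\theta)\,d\theta\in\mathcal X .$$

### B. Auxiliary Variable Update

Given a vector $p$ and a function $G:\mathcal N\to\mathbb R$, the operation Step$(p,G)$ replaces $(y,q)$ by
$$y'=\Pi_{\mathcal X}(y-\gamma p),\qquad q'(u)\propto q(u)\exp\big(\min\{\zeta G(u),1\}\big).$$
Both kinds of call in Algorithm 1 satisfy $|G|\le\|p\|_*$.

**Lemma 2 (Existence of the Weights):** *If no $v\in B$ satisfies (2), then some $w_t$ satisfies (3).*

*Proof:* The expression $\langle v,x-y+c\,\mathbb E_q[w(U)(x-U)]\rangle$ is affine in each of $v\in B$ and $w\in[0,1]^{\mathcal N}$. Its minimum over $w$ is the left side of (2). Its maximum over $v$ is the norm in (3). The minimax theorem gives the claim. ∎

## IV. Performance Analysis

### A. Lyapunov Analysis

The statements in this subsection hold pathwise, for any sequence $(x_t^*)$ in $\mathcal X$. They also hold for a run stopped after finitely many iterations. Lemmas 3 and 4 are proved in the Appendix.

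**Action Dynamic.** The costs $\ell_j$ take both signs. They nevertheless pay for all the movement.

**Lemma 3:** *For every $N$ and all $u_1,\dots,u_N\in\mathcal X$,*
$$\frac{1+\epsilon}K\sum_{j\le N}\|a_{j+1}-a_j\|\le\sum_{j\le N}\big(\|u_j-u_{j-1}\|+\ell_j(u_j)\big)+\frac{c\rho\beta N}2 .$$

**Auxiliary Dynamic.** Round the optimizers to the net as follows. If $t>1$ and $\|\tilde x_{t-1}-x_t^*\|\le2\rho$, put $\tilde x_t=\tilde x_{t-1}$. Otherwise let $\tilde x_t$ be a point of $\mathcal N$ nearest to $x_t^*$. Then $\tilde x_t$ is $\mathcal F_t$-measurable and $\|\tilde x_t-x_t^*\|\le2\rho$.

To a call Step$(p,G)$ made in slot $t$ from the state $(y,q)$, assign the *excess*
$$\langle p,y-x_t^*\rangle+c\big(G(\tilde x_t)-\mathbb E_qG(U)\big).$$
Put $A_1=D/\gamma+cL/(\rho\zeta)$ and $A_2=\gamma/2+2c\zeta$.

**Lemma 4:** *The total excess is at most $A_1\mathbb V_T+A_2\sum\|p\|_*^2$, where the sum runs over all calls of Step.*

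**Joint Dynamic.** Define
$$\hat r_t=\big\langle\hat p_t,\ X_t-x_t^*-b_t+c\,w_t(\tilde x_t)(X_t-\tilde x_t)\big\rangle .$$

**Theorem 5:** *Every loop in line 1 terminates. If $N$ is the total number of cuts, then*
$$\sum_t\hat r_t+\frac{(1+\epsilon)H}K\mathrm{Mov}_T+\frac{c\rho\kappa N}2\le(H+A_1)\mathbb V_T+A_2\sum_t\|\hat p_t\|_*^2. \tag{4}$$

*Proof:* By the definition of $b_t$, the excess of the call in line 4 is $\hat r_t$.

Suppose that the $j$-th cut occurs in slot $t$, and put $u_j=x_t^*$. The excess of the accompanying call is
$$\kappa\Big(-z_j(u_j)+c[z_j(\tilde x_t)]_-+\langle v_j,a_j-y\rangle-c\,\mathbb E_q[z_j(U)]_-\Big).$$
By (2) and $|z_j(\tilde x_t)-z_j(u_j)|\le2\rho$, this is at least $H\ell_j(u_j)+2c\rho\kappa$. By (1), the same call adds at most $A_2\kappa^2\le c\rho\kappa$ to the bound in Lemma 4. Consequently,
$$\sum_t\hat r_t+H\sum_j\ell_j(u_j)+c\rho\kappa N\le A_1\mathbb V_T+A_2\sum_t\|\hat p_t\|_*^2 .$$

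The path $0,u_1,\dots,u_N$ has length at most $\mathbb V_T$, and $\mathrm{Mov}_T\le\sum_j\|a_{j+1}-a_j\|$. Lemma 3 therefore gives
$$H\sum_j\ell_j(u_j)\ge\frac{(1+\epsilon)H}K\mathrm{Mov}_T-H\mathbb V_T-\frac{c\rho\kappa N}2 .$$
Combining the last two displays proves (4).

For termination, apply the same argument to a run stopped inside the loop of slot $t$. Use $x^*_{t-1}$ in place of $x_t^*$, or $0$ if $t=1$. The resulting bound on $N$ depends only on the completed slots, so the loop is finite. ∎

### B. Dynamic Regret and Movement Bound

**Theorem 6:** *Let $K>D$, $\vartheta=K/(K-D)$ and $\lambda=\max\{1,\mathbb E\mathbb V_T/V\}$. Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Mov}_T\le\lambda KV$$
*and, with an absolute constant $C$,*
$$\mathbb E\,\mathrm{Err}_T\le C\lambda\Big(\vartheta D^{3/2}\sqrt{TV}+\vartheta^3D^{5/2}(\ln T)^{3/2}\,\frac{T^{2/3}V^{1/3}}K\Big).$$

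*Proof:* The vector paired with $\hat p_t$ in $\hat r_t$ is bounded and $\mathcal F_t$-measurable. Using $\|p_t\|_*\le4$, (3) and $r_t\ge0$, we get
$$\mathbb E[\hat r_t\mid\mathcal F_t]\ge\big(1+c\,w_t(\tilde x_t)\big)r_t-16c\rho-8c\rho\ge r_t-24c\rho .$$
Since $V=\rho^3T$ and $L\ge1$,
$$A_1V+25A_2T+24c\rho T\le14\sqrt{DTV}+75c\sqrt L\,\rho T\le\epsilon HV .$$
Taking expectations in (4) and applying Lemma 1 yields
$$\mathbb E\,\mathrm{Err}_T+\frac{(1+\epsilon)H}K\,\mathbb E\,\mathrm{Mov}_T\le\lambda(1+\epsilon)HV .$$
Both terms on the left are non-negative. This gives the movement bound and $\mathbb E\,\mathrm{Err}_T\le2\lambda HV$.

It remains to insert $1/\epsilon=6D\vartheta$ and $c=24D\vartheta^2\ln(1+4/\rho)/K$. The quantities $L/D$ and $\ln(1+4/\rho)$ are at most absolute multiples of $\ln T$. ∎

### C. Constraint Violation and Closed-Loop Analysis

**Corollary 7:** *Let $h(s)\le L_h[s]_+$ for all $s\le1$, as holds for $h=[\cdot]_+^p$ with $p\ge1$ and $L_h=1$. For every $r$, the expectation of $\sum_th(g_t^r(X_t))$ is at most $L_h$ times the error bound of Theorem 6.*

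*Proof:* Assumption 1 gives $g_t^r(X_t)\le d_t(X_t)\le1$. ∎

**Corollary 8:** *Suppose that $\mathbb V_T\le V_0+\Gamma\,\mathrm{Mov}_T$, where $0\le\Gamma<1/D$. Choose $K>D$ with $\Gamma K<1$, and suppose that $V=V_0/(1-\Gamma K)$ lies in $[2,T]$. Then Theorem 6 holds with $\lambda=1$.*

*Proof:* Note that $\lambda$ is finite, since $\mathbb V_T\le T$. If $\lambda>1$, then $\lambda V=\mathbb E\mathbb V_T\le V_0+\Gamma\lambda KV$. This rearranges to $\lambda\le1$, a contradiction. ∎

### D. Lower Bound

**Theorem 9:** *Suppose that $\mathcal X$ is not contained in a line. There is $c_0>0$, depending only on $\mathcal X$ and the norm, with the following property. For all $2\le V\le T$ and $K\ge1$, every $K$-admissible learner has*
$$\mathbb E\,\mathrm{Reg}^{\rm d}_T\ge c_0\max\Big\{\sqrt{TV},\ \frac{T^{2/3}V^{1/3}}{K\ln(2K)}\Big\}$$
*in some environment with $\mathbb V_T\le V$. This environment has no constraints, unique minimizers and i.i.d. Gaussian noise.*

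For the second term, nature rocks a line about the optimizer. This is cheap for the optimizer but expensive for a learner who follows the line at a distant point. The rocking is arranged so that the noisy slope readings reveal nothing about where on the line the optimizer sits.

*Proof:* Apart from $\rho=(V/T)^{1/3}$, the auxiliary symbols here are local to this proof. Choose affine coordinates with $\mathcal X\supseteq[-1,1]^2\times\{0\}^{D-2}$. Choose $\chi\ge1$ with $\chi^{-1}\|\cdot\|_\infty\le\|\cdot\|\le\chi\|\cdot\|_\infty$. The noise is $\xi_{t+1}=\omega_te_2/(2\chi)$, where the $\omega_t$ are independent standard normal variables.

*Step 1: The first term.* Use $k=1+\lfloor(V-1)/(2\chi)\rfloor\ge V/(4\chi)$ blocks of length $n_0=\lfloor T/k\rfloor$. In each block draw a fresh fair sign $S$ and use the loss
$$\frac1{2\chi}\Big(\frac{|x_2-S|}{2\sqrt{n_0}}+\frac1D\sum_{i\ne2}|x_i|\Big).$$
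Leftover slots repeat the last loss. Then $\mathbb V_T\le1+2\chi(k-1)\le V$.

The laws of a block's feedback under the two signs have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $|x-1|+|x+1|\ge2$, we get $\mathbb E|X_{t,2}-S|\ge1/2$ in every slot of the block. The expected regret is thus at least $k\sqrt{n_0}/(8\chi)$, which is of order $\sqrt{TV}$.

This also proves the second term if $K\ge\rho^{-1/2}$ or if $\rho$ is bounded below. We may therefore assume that $K\le\rho^{-1/2}$ and that $\rho$ is smaller than any prescribed constant depending on $\chi$.

*Step 2: Parameters.* Let $a=(4200\chi^2)^{-1/3}$ and $\sigma=a\rho$. Put $Q=C_1K\ln(2K)$, with $C_1=C_1(\chi)$ so large that for all $K\ge1$,
$$Q\ge20,\qquad Q/\ln Q\ge80\chi K/a^3 .$$
Set
$$\delta=\frac\sigma Q,\quad m=\Big\lceil\frac{Q^2}{\ln Q}\Big\rceil,\quad \tau=\Big\lfloor\frac{1}{m\sigma^2}\Big\rfloor,\quad n=m\tau,\quad J=\Big\lfloor\frac Tn\Big\rfloor .$$
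For small $\rho$ we have $2\le m\le Q^2\le\sigma^{-2}\le T$ and $m\delta+\chi\sigma+\sigma^3\le1$. It follows that
$$\frac1{2\sigma^2}\le n\le\frac1{\sigma^2},\qquad Jn\ge\frac T2,\qquad \frac{a^3V}2\le J\sigma\le2a^3V. \tag{5}$$
Split the first $Jn$ slots into $J$ blocks, each consisting of $m$ phases of $\tau$ slots.

*Step 3: The losses.* Nature draws $S$ uniformly from $[-1,1]$, once. She maintains a level $\eta_t\in[-m\delta,m\delta]$ and a tilt $b_t\in[-\sigma,\sigma]$. Let $\Delta_t=X_{t,2}-S$, so that $|\Delta_t|\le\chi$. Let $s_t=1$ if $X_{t,1}\ge\eta_t$, and $s_t=-1$ otherwise. Define
$$x_t^*=(\eta_t-b_t\Delta_t-\sigma^3s_t,\ S,\ 0,\dots,0)\in\mathcal X,$$
$$f_t(x)=\frac1{2\chi}\max\Big\{s_t\big(x_1-\eta_t-b_t(x_2-X_{t,2})\big)+\sigma^3,\ \frac{\sigma^3}2\|x-x_t^*\|\Big\}.$$
This loss is convex, non-negative and $1$-Lipschitz, and it vanishes only at $x_t^*$. At $X_t$ the first term of the maximum is strictly larger than the second. Hence
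$$f_t(X_t)\ge\frac{|X_{t,1}-\eta_t|}{2\chi},\qquad \hat v_t=\frac{s_t}{2\chi}(e_1-O_te_2),\qquad O_t:=b_t-s_t\omega_t. \tag{6}$$
Given $\mathcal F_t$, the reading $O_t$ is normal with mean $b_t$ and variance $1$.

*Step 4: Rocking without revealing $S$.* Let $\pi$ be the density on $[-\sigma,\sigma]$ proportional to $\exp(-\frac12\sum_i(O_i-b)^2)$. The sum runs over the readings made so far in the current block.

In the first slot of a block, nature sets $\eta_t=0$ and draws a fresh uniform tilt. Inside a phase, she keeps the level and the tilt fixed.

In the first slot of every other phase she proceeds as follows. Let $\bar\pi$ be the law of $b'-\iota\delta/\Delta_t$, where $b'\sim\pi$ and $\iota$ is an independent fair sign. The quantile coupling of $\pi$ and $\bar\pi$ gives a joint law of $(b,b',\iota)$ in which $b\sim\pi$ and
$$\mathbb E\,|b'-\iota\delta/\Delta_t-b|=\mathcal W_1(\pi,\bar\pi),$$
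where $\mathcal W_1$ is the Wasserstein distance. Nature draws $(b',\iota)$ from this law conditionally on $b=b_{t-1}$. She sets $b_t=b'$ and $\eta_t=\eta_{t-1}+\iota\delta$.

Let $\mathcal H$ consist of the learner's random seed and of all signs $\iota$ and readings so far. By (6), the learner's actions are functions of $\mathcal H$. We claim that at all times
$$\text{given }\mathcal H,\ \text{the pair }(S,\text{current tilt})\text{ has law }\mathrm{Unif}[-1,1]\otimes\pi. \tag{7}$$
Starting a new block preserves (7). A reading preserves it by Bayes' rule, because its likelihood involves only the tilt. At a phase change, the old tilt has law $\pi$ given $(\mathcal H,S)$. Hence $(b',\iota)$ has conditional law $\pi\otimes\mathrm{Unif}\{\pm1\}$, which does not depend on $S$. So (7) survives the addition of $\iota$ to $\mathcal H$.

This proves the claim by induction. It also shows that the signs $\iota$ are independent and fair, and that $\Delta_t\ne0$ almost surely.

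*Step 5: The optimizer moves little.* Put $W_t=|\eta_t-\eta_{t-1}-(b_t-b_{t-1})\Delta_t|$. The definition of $x_t^*$ gives
$$\|x_t^*-x^*_{t-1}\|\le\chi(W_t+2\sigma^3)+\chi^2\sigma\|X_t-X_{t-1}\|. \tag{8}$$
Inside a phase, $W_t=0$. At the start of a block, $\mathbb EW_t\le\delta\sqrt m+2\chi\sigma\le3\chi\sigma$.

Consider any other phase change. Let $P=\max\pi$, let $F$ be the distribution function of $\pi$, and let $s=\delta/|\Delta_t|$. The density $\pi$ is unimodal, so its total variation on $\mathbb R$ is $2P$. Therefore
$$\mathcal W_1(\pi,\bar\pi)=\int\Big|\frac{F(x+s)+F(x-s)}2-F(x)\Big|dx\le\frac12\int_0^s\!\!\int|\pi(x+r)-\pi(x-r)|\,dx\,dr\le s^2P .$$
Also $\mathcal W_1(\pi,\bar\pi)\le s$ and $P\ge1/(2\sigma)$. It follows that
$$\mathbb E[W_t\mid\mathcal H,S]=|\Delta_t|\,\mathcal W_1(\pi,\bar\pi)\le\delta^2P\min\{2Q,1/|\Delta_t|\}.$$
By (7), the conditional mean of the minimum given $\mathcal H$ is at most $\int_0^1\min\{2Q,1/r\}\,dr=1+\ln(2Q)$.

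Since $\pi'(b)=\pi(b)\sum_i(O_i-b)$ on $(-\sigma,\sigma)$,
$$P\le\frac1{2\sigma}+\int_{-\sigma}^{\sigma}|\pi'|\le\frac1{2\sigma}+\Big|\sum_iO_i\Big|+n\sigma .$$
Moreover $\mathbb E|\sum_iO_i|\le n\sigma+\sqrt n$, so (5) gives $\mathbb EP\le4/\sigma$. These phase changes thus contribute at most $4m\delta^2(1+\ln(2Q))/\sigma\le16\sigma$ per block to $\sum_t\mathbb EW_t$. For $W=\chi\sum_{t=2}^{Jn}(W_t+2\sigma^3)$ we obtain
$$\mathbb EW\le21\chi^2J\sigma\le42\chi^2a^3V=V/100 .$$

*Step 6: Enforcing the budget.* The final environment follows this construction through slot $Jn$, unless the optimizer's path length is about to exceed $V/2$ earlier. In either case it then repeats its last loss. Thus $\mathbb V_T\le1+V/2\le V$.

Run the stopped and unstopped environments with the same randomness. They agree up to and including the action in the slot of an early stop. Let $\mathcal E$ be the event that $W\le V/10$ in the unstopped run and $\mathrm{Mov}_T\le10KV$ in the stopped run. By admissibility and Markov's inequality, $\mathbb P(\mathcal E)\ge4/5$.

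On $\mathcal E$, an early stop and (8) would give $V/2<V/10+10\chi^2\sigma KV$. This is false for small $\rho$, since $\sigma K\le a\sqrt\rho$. So no early stop occurs on $\mathcal E$.

*Step 7: The learner cannot keep up.* Work on $\mathcal E$ and put $\Sigma=\sum_{t\le Jn}|X_{t,1}-\eta_t|$. In each phase select a slot minimizing $|X_{t,1}-\eta_t|$. These minima sum to at most $\Sigma/\tau$. Consecutive levels within a block differ by $\delta$, so the triangle inequality gives
$$10\chi KV\ge\chi\,\mathrm{Mov}_T\ge J(m-1)\delta-2\Sigma/\tau .$$
By (5) and the choice of $Q$,
$$J(m-1)\delta\ge\frac{a^3VQ}{4\ln Q}\ge20\chi KV .$$
Hence $\Sigma\ge\tau J(m-1)\delta/4\ge T\delta/16$. The regret of every slot is non-negative, so (6) yields
$$\mathbb E\,\mathrm{Reg}_T^{\rm d}\ge\frac{T\delta}{40\chi}=\frac a{40\chi C_1}\cdot\frac{T^{2/3}V^{1/3}}{K\ln(2K)} .\qquad∎$$

**Corollary 10:** *If $\mathcal X$ is not contained in a line, then uniformly in $2\le V\le T$ and $K\ge D+1$,*
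$$\mathfrak R(T,V,K)=\tilde\Theta\Big(\sqrt{TV}+\frac{T^{2/3}V^{1/3}}K\Big).$$

*Proof:* Apply Theorem 6 with $\lambda=1$ and $\vartheta\le D+1$, together with Theorem 9. The second term dominates only when $K\le T^{1/6}$, and then $\ln(2K)=\mathcal O(\ln T)$. ∎

## V. Discussions on the Parameters and Constants

*a) The movement factor.* The choice $K=\max\{2D,(\ln T)^{3/2}(T/V)^{1/6}\}$ gives regret $\mathcal O(\sqrt{TV})$ with no logarithmic loss. Conversely, Theorem 9 shows that this regret requires $K\ln(2K)=\Omega((T/V)^{1/6})$. We do not close the logarithmic gap.

*b) The resolution $\rho$.* Rounding the optimizer to the net costs $\rho T$. Learning its $V/\rho$ changes of net point through noise costs about $\sqrt{TV/\rho}$. These balance at $\rho=(V/T)^{1/3}$, and both enter the analysis multiplied by $c=\tilde{\mathcal O}(1/K)$. The same scale governs the lower bound, where a tilt of size $\rho$ stays hidden for about $\rho^{-2}$ slots.

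*c) Constraint feedback.* The algorithm uses $g_t$ only through one subgradient of $d_t$. Suppose instead that each slot's problem has Lagrange multipliers of $\ell_1$-norm at most a known $\Lambda\ge1$. After dividing $f_t$ by $\Lambda$, Lemma 1 holds with $\max_r[g_t^r]_+$ in place of $d_t$. Values and subgradients of the constraints at $X_t$ then suffice.

*d) Scope.* The tuning uses $T$ and $V$. Underestimating the path length costs the factor $\lambda$ in Theorem 6. The regret constants are polynomial in $D$, but the net is exponentially large in $D$, and we make no claim of computational efficiency. The lower bound lets nature react to the current action and to past feedback. Whether a better trade-off is possible for losses fixed in advance remains open.

## Appendix

### A. Missing Proofs in Section IV

*Proof of Lemma 3:* Write
$$m_j=\|a_{j+1}-a_j\|,\quad M=\sum_jm_j,\quad \Delta_j=\Psi_j-\Psi_{j-1},\quad s_j=\int[z_j(U_j)]_+\,\mu .$$
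Let $\mathcal C=\sum_j(\|u_j-u_{j-1}\|+\ell_j(u_j))$, $\nu=\|\nabla\mu\|$ and $\bar\nu=\int\nu$. We have $\Psi_N(\theta)\le\mathcal C-\langle\theta,u_N\rangle$, and both $\mu$ and $\nu$ are even. Hence
$$\sum_j\int\Delta_j\,\mu\le\mathcal C,\qquad \sum_j\int\Delta_j\,\nu\le\bar\nu\,\mathcal C. \tag{9}$$

For $\theta\in B$ we have $\|u-u'\|-\langle\theta,u\rangle\ge-\langle\theta,u'\rangle$. Deleting the last point of a minimizing path for $\Psi_j(\theta)$ therefore shows that
$$\Delta_j(\theta)\ge\ell_j(U_j(\theta))\quad\text{for almost every }\theta\in B. \tag{10}$$

We use (10) twice. First, $\ell_j=\beta(c[z_j]_+-(1+c)z_j)$ and $\int z_j(U_j)\,\mu=\langle v_j,a_j-a_{j+1}\rangle\le m_j$. Together with (9), this gives
$$\beta c\sum_js_j\le\mathcal C+\beta(1+c)M. \tag{11}$$

Second, $\ell_j\ge-\beta[z_j]_+$, so $|\Delta_j|\le\Delta_j+2\beta[z_j(U_j)]_+$ almost everywhere on $B$. The density $\mu$ is Lipschitz and supported in $B$, so integration by parts gives $a_{j+1}-a_j=\int\Delta_j\nabla\mu$. Since $[z_j]_+\le1$ on $\mathcal X$, Proposition 11 below yields
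$$m_j\le\int|\Delta_j|\,\nu\le\int\Delta_j\,\nu+2\alpha\beta s_j+\alpha\beta\rho .$$
Summing over $j$ and using (9), (11) and (1), we obtain
$$(1-\epsilon)M\le\Big(\bar\nu+\frac{2\alpha}c\Big)\mathcal C+\alpha\beta\rho N\le\Big(\bar\nu+\frac{2\alpha}c\Big)\Big(\mathcal C+\frac{c\rho\beta N}2\Big).$$
In particular, the last factor is non-negative.

Now $2\alpha/c=(K-D)/2$ and $3\epsilon K\le(K-D)/2$. By Proposition 11,
$$\bar\nu+\frac{2\alpha}c\le\frac{K+D}{2(1-\epsilon)}\le(1-\epsilon)^2K .$$
The lemma follows from $1-\epsilon\le1/(1+\epsilon)$. ∎

*Proof of Lemma 4:* Since the projection is non-expansive, every call satisfies
$$\langle p,y-x_t^*\rangle\le\frac{\|y-x_t^*\|_2^2-\|y'-x_t^*\|_2^2}{2\gamma}+\frac\gamma2\|p\|_*^2 .$$
The squared distance is initially at most $D$. Replacing $x_t^*$ by $x^*_{t+1}$ raises it by at most $2D\|x^*_{t+1}-x_t^*\|$. The scout's part of the excess is thus at most $D\mathbb V_T/\gamma+(\gamma/2)\sum\|p\|_*^2$.

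For all real $s$ we have $\min\{s,1\}\ge s-s^2$ and $e^{\min\{s,1\}}\le1+s+s^2$. Therefore every call satisfies
$$\ln q'(\tilde x_t)-\ln q(\tilde x_t)\ge\zeta\big(G(\tilde x_t)-\mathbb E_qG(U)\big)-2\zeta^2\|p\|_*^2 .$$
The quantity $\ln q(\tilde x_t)$ starts at $-\ln|\mathcal N|$ and never exceeds $0$. By line 5, it drops between two slots by at most $1/(T-1)$ if $\tilde x_t$ stays fixed, and by at most $L$ if $\tilde x_t$ changes.

Between two selections of a net point, the optimizer travels more than $\rho$. So $\tilde x_t$ changes at most $(\mathbb V_T-1)/\rho$ times. Since $\ln|\mathcal N|+1\le L$ and $\rho\le1$, telescoping gives
$$\sum\big(G(\tilde x_t)-\mathbb E_qG(U)\big)\le\frac{L\mathbb V_T}{\rho\zeta}+2\zeta\sum\|p\|_*^2 .$$
Multiplying by $c$ and adding the scout's part proves the lemma. ∎

### B. Properties of the Smoothing Density

**Proposition 11:** *Let $\nu=\|\nabla\mu\|$. Then $\int\nu\le D/(1-\epsilon)$. Moreover, every measurable $\varphi:B\to[0,1]$ satisfies*
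$$\int\varphi\,\nu\le\alpha\Big(\int\varphi\,\mu+\frac\rho2\Big).$$

*Proof:* We have $\phi=1$ on $[0,1-\epsilon]$ and $-\phi'=\alpha(\phi+\rho/4)$ on $(1-\epsilon,1)$. Let $Z=\int\phi(\|\theta\|_*)\,d\theta$. The gradient of $\|\cdot\|_*$ has norm $1$ almost everywhere, so $\nu(\theta)=|\phi'(\|\theta\|_*)|/Z$.

Radial integration and integration by parts give
$$Z\int\nu=\mathrm{vol}(B)\int_{1-\epsilon}^1Dr^{D-1}|\phi'(r)|\,dr,\qquad Z=\mathrm{vol}(B)\int_{1-\epsilon}^1r^D|\phi'(r)|\,dr .$$
This proves the first claim.

For the second, note that $\nu\le\alpha(\mu+\rho/(4Z))$ on $B$. Also $Z\ge(1-\epsilon)^D\mathrm{vol}(B)\ge\mathrm{vol}(B)/2$, because $\epsilon\le1/(6D)$. Integrating against $\varphi$ completes the proof. ∎
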